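\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathptmx}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{{\rm d}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\begin{center}
{\LARGE\bf A second-order limit theorem\\[0.2cm] for testing Cox processes}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent Consider $n$ independent copies of a Poisson process on $[0,T]$ with mean function $m$. Cadre, Massiot and Truquet proved that the rescaled difference between the empirical variance and the empirical mean converges to a time-changed Brownian motion, and used this to test the Poisson hypothesis against Cox alternatives. We show that the probability of staying between two Lipschitz boundaries converges at rate $n^{-1/2}(1+1/m(T))$, uniformly in $m$ and with no logarithmic factor. We also compute the leading term of the error, again uniformly in $m$. It follows that the rate is exact, that the supremum test rejects too often at every nominal level up to $10\%$, and that an explicit change of threshold removes this error.
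\end{abstract}

\section{Introduction}

A Cox process is a Poisson process whose cumulative intensity is random. It is a standard model for insurance claims, photon arrivals and spike trains; see Kingman (1993) for the general theory. Before fitting such a model, one wants to know whether the randomness of the intensity is needed. The mean function $m$ and the variance function $\sigma^2$ of a Cox process $N=(N_t)_{t\in[0,T]}$ satisfy $\sigma^2\ge m$, with equality everywhere only in the Poisson case. The problem is therefore to test ${\bf H_0}$: $\sigma^2=m$ against ${\bf H_1}$: $\sigma^2\ne m$.

Let $\hat m$ and $\hat\sigma^2$ be the empirical mean and the unbiased empirical variance of $n$ independent copies of $N$. The main theorem of Cadre, Massiot and Truquet (2016, Theorem 2.1) states that under ${\bf H_0}$, $\hat\sigma^2-\hat m$ is a martingale and, for fixed $m$,
\begin{equation}\label{cmt}
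\sqrt n\,(\hat\sigma^2-\hat m)\stackrel{\rm(law)}\longrightarrow (B_{2m(t)^2})_{t\le T},
\end{equation}
where $B$ is a standard Brownian motion. Their first test rejects ${\bf H_0}$ when this process crosses a boundary. Statement \eqref{cmt} does not say how accurate the resulting level is, nor how the accuracy depends on the unknown $m$. In their Table 1, the rejection frequencies of this test at nominal level $5\%$ all lie between $5.5\%$ and $6.6\%$.

Several general tools bear on this question. Rates in the martingale invariance principle based on the Skorokhod embedding do not go beyond $n^{-1/4}$ (Coquet et al., 1993; Courbot, 2001). Strong approximations of population processes lose at least a factor $\log n$ (Kurtz, 1978; Barbour and Luczak, 2012). So does the Berry--Esseen bound for general bounded martingales, even at a single time (Bolthausen, 1982). Given the number of events, $\hat\sigma^2-\hat m$ is a sequential chi-square statistic. Related qualitative limit theorems are due to Rempa{\l}a and Weso{\l}owski (2016) and D\"obler et al. (2022). Sharper results are known in other settings. For sums of i.i.d. variables, Nagaev (1970) and Sakhanenko (1974) obtained the rate $n^{-1/2}$ for Lipschitz boundaries, and Siegmund (1979) computed corrections due to the overshoot. Gobet and Menozzi (2010) did the latter for Euler schemes. These results do not cover $\hat\sigma^2-\hat m$, whose jump distribution depends on the current state of all $n$ copies.

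In this paper, we replace \eqref{cmt} by a bound of exact order and a second-order expansion for boundary crossing probabilities. Both are uniform in $m$, so they cover very sparse and very dense data. To our knowledge they are new even for fixed $m$. We split the error into an interior term and an overshoot term, following Siegmund and Gobet--Menozzi. The main step is an explicit supermartingale which bounds the time spent near the boundary and near the final time. It requires neither independent increments nor a transition density.

Section~\ref{s:res} contains the results and their consequences for the test. The two remaining sections contain the proofs. We work under ${\bf H_0}$ throughout. Local alternatives and the integral statistic of Cadre et al. are not treated.

\section{Second-order results}\label{s:res}

\subsection{Expansion of the limit theorem}

From now on $n\ge2$, and $m$ is continuous with $m(0)=0<m(T)$. We set
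$$Z(t)=\sqrt{\frac n2}\;\frac{\hat\sigma^2(t)-\hat m(t)}{m(T)},\qquad s(t)=\frac{m(t)^2}{m(T)^2},\qquad \eps=\frac1{\sqrt n}\Big(1+\frac1{m(T)}\Big),$$
so that \eqref{cmt} reads $Z\to B_{s(\cdot)}$.

A \emph{tube} is a pair $g=(g_-,g_+)$ of functions on $[0,1]$ with $g_-<g_+$ and $g_-(0)<0<g_+(0)$. For $L\ge1$, let $\mathcal G_L$ be the set of tubes with $L$-Lipschitz boundaries, where $g_-\equiv-\infty$ is allowed. We study the event
$$\mathcal T(g)=\big\{g_-(s(t))<Z(t)<g_+(s(t))\ \mbox{ for all }t\le T\big\}.$$
Let $u(s,z)$ be the probability that a Brownian motion started from $z$ at time $s$ stays in the tube up to time $1$, and let $p(g)=u(0,0)$. Let $\tau$ be the exit time of $B$ from the tube, and $G_\pm(s)=|\partial_zu(s,g_\pm(s))|$, the derivative being taken from inside. When $\pm$ occurs together with an exit time, it denotes the side of exit.

For irrational $t>0$, put $\varphi_t(\xi)=\exp(t(e^{i\xi}-1-i\xi))$ and
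\begin{equation}\label{rho}
\rho_\pm(t)=\pm\frac16-\frac1\pi\int_0^\infty\log\Big(\frac{2|1-\varphi_t(\xi)|}{t\xi^2}\Big)\frac{\dd\xi}{\xi^2}.
\end{equation}
These are Siegmund's overshoot constants for a random walk with centered Poisson steps. Rational $t$ play no role, because $\tau$ has a density. For $\mu>0$, define
\begin{equation}\label{E}
\begin{split}
\mathcal E(g,\mu)={}&\E\int_0^{\tau\wedge1}\Big(\frac{B_s}{2\sqrt s}\,\partial_z^2u(s,B_s)+\frac1{6\mu}\,\partial_z^3u(s,B_s)\Big)\dd s\\
&+\frac1\mu\,\E\big[G_\pm(\tau)\rho_\pm(\mu\sqrt\tau)\,;\,\tau<1\big].
\end{split}
\end{equation}
The proofs show that these expectations converge absolutely.

\begin{theo}\label{main}
Assume ${\bf H_0}$.

(i) There is a constant $C_L$, depending only on $L$, such that for all $n$, all $m$ and all $g\in\mathcal G_L$,
$$\big|\Pb(\mathcal T(g))-p(g)\big|\le C_L\,\eps.$$

(ii) If the finite boundaries of $g$ are of class $C^1$, then as $\eps\to0$, uniformly in $(n,m)$,
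$$\Pb(\mathcal T(g))=p(g)+\sqrt{2/n}\;\mathcal E(g,m(T))+o(\eps).$$
\end{theo}

The three terms of \eqref{E} account for the randomness of the bracket of $Z$, the skewness of its jumps, and its overshoot at the boundary.

Lipschitz tubes form a neighborhood basis of every continuous path starting from $0$, and a nonempty intersection of tubes is a tube. Hence (i) contains \eqref{cmt}. It also extends it to mean functions varying with $n$, provided that $n\,m(T)^2\to\infty$. This condition is necessary: with probability at least $\exp(-n\,m(T)^2)$ no copy has two events, and then $Z\le0$ on $[0,T]$.

\subsection{Testing ${\bf H_0}$ vs ${\bf H_1}$}

A test cannot use $m$. On $\{\hat m(T)>0\}$, we define $\hat Z$, $\hat s$, $\hat\eps$ and $\hat{\mathcal T}(g)$ by putting $\hat m$ in place of $m$. The next result holds conditionally on the whole path $\hat m$. The conditional probabilities depend on the data only through $\hat m(T)$, so its error terms are deterministic functions of $n$, $\hat m(T)$ and the tubes.

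\begin{theo}\label{cond}
Assume ${\bf H_0}$ and let $g\in\mathcal G_L$.

(i) We have $\big|\Pb(\hat{\mathcal T}(g)\,|\,\hat m)-p(g)\big|\le C_L\,\hat\eps$.

(ii) As $\hat\eps\to0$ and $\tilde g\to g$ uniformly, with $\tilde g\in\mathcal G_L$,
$$\Pb(\hat{\mathcal T}(\tilde g)\,|\,\hat m)=p(\tilde g)+\sqrt{2/n}\;\mathcal E(g,\hat m(T))+o(\hat\eps).$$
\end{theo}

Let $\mathcal N$ be a standard normal variable, with density $\phi$ and distribution function $\Phi$. For $\alpha\in\,]0,1[$, let $x=\Phi^{-1}(1-\alpha/2)$. The supremum test of Cadre et al. has rejection region $R_1(\alpha)=\{\sup_t\hat Z(t)\ge x\}$. By convention it does not reject when $\hat m(T)=0$. With $V_r=x\sqrt{1-r^2}+r\mathcal N$, define
$$A(x,\mu)=x^2-\int_0^1\E\big(V_r|V_r|\big)\dd r+\frac1\mu\Big[\frac{x^2}6-\E\,\rho_+\Big(\frac{\mu x}{\sqrt{x^2+\mathcal N^2}}\Big)\Big].$$

\begin{cor}\label{level}
Under ${\bf H_0}$, $\sup_\alpha|\Pb(R_1(\alpha))-\alpha|\le C\eps$ for an absolute constant $C$. Moreover, for fixed $\alpha$, the following hold as $\eps\to0$, uniformly in $(n,m)$.

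(i) $\Pb(R_1(\alpha))=\alpha+2\phi(x)\sqrt{2/n}\;A(x,m(T))+o(\eps)$.

(ii) If $\alpha\le0.1$, then $x^2>5/2$ and
$$\Pb(R_1(\alpha))-\alpha\ge\Big(\frac{\sqrt2}3\,\phi(x)\,(x^2-5/2)+o(1)\Big)\eps.$$

(iii) The region $\{\sup_t\hat Z(t)\ge x+\sqrt{2/n}\,A(x,\hat m(T))\}$ has probability $\alpha+o(\eps)$.
\end{cor}

The proof shows that $|\mathcal E(g,\mu)|\ge c(1+1/\mu)$ for the constant tube $g=(-\infty,2)$, with $c>0$ absolute. Thus the order $\eps$ in Theorems \ref{main} and \ref{cond} cannot be improved in any range of $m(T)$. The sign in (ii) agrees with the simulations at level $5\%$ quoted in the introduction.

\section{Proofs of Theorems \ref{main} and \ref{cond}}

The letters $C,c$ denote positive constants depending only on $L$. The points of the superposed process $n\hat m$ are allotted to the $n$ copies by i.i.d. uniform labels $I_1,I_2,\dots$, independent of $\hat m$ (the Colouring Theorem in Kingman, 1993). This conditioning is classical for count data (Rao and Chakravarti, 1956).

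In Subsections \ref{ss:aux} and \ref{ss:cond} we condition on $\hat m$. We write $k=n\hat m(T)\ge1$, $\mu=k/n$, and $\eps$ instead of $\hat\eps$. We may assume $\eps\le1/(8L)$. Put $\kappa=1-1/n$, $\delta=\eps/\sqrt{1+\mu}$ and
$$U_i(j)=\#\{l\le j:I_l=i\}-\frac jn,\qquad Z_j=\frac{\sqrt{n/2}}{\kappa k}\Big(\sum_{i=1}^nU_i(j)^2-\kappa j\Big),\qquad s_j=\frac{j^2}{k^2}.$$
The successive values of $(\hat s,\hat Z)$ are the $(s_j,Z_j)$, $0\le j\le k$. Their increments are
\begin{equation}\label{incr}
h_j=s_{j+1}-s_j\le\frac2k\le2\delta^2,\qquad \zeta_j=Z_{j+1}-Z_j=\frac{\sqrt2\,\eps}{\kappa(1+\mu)}\,U_{I_{j+1}}(j).
\end{equation}
Let $\E_j$ be the conditional expectation given $\mathcal F_j=\sigma(I_1,\dots,I_j)$. Then $\E_j\zeta_j=0$.

Given a tube, we use the three scales
$$y(s,z)=\min\big(g_+(s)-z,\,z-g_-(s)\big),\qquad \ell(s)=\sqrt{1-s},\qquad d=\min(y,\ell),$$
and write $y_j,\ell_j,d_j$ for their values at $(s_j,Z_j)$. Let $\nu=\inf\{j\le k:y_j\le0\}$, so that $\hat{\mathcal T}(g)=\{\nu=\infty\}$.

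\subsection{Auxiliary results}\label{ss:aux}

\begin{lem}\label{l:mom}
There are $\mathcal F_j$-measurable variables $\vartheta_j\ge0$ such that
$$\Big|\frac{\E_j\zeta_j^2}{h_j}-1\Big|\le\vartheta_j,\qquad \E_j\big(\zeta_j^2e^{|\zeta_j|/\delta}\big)\le h_j(C+\vartheta_j),\qquad \sum_{j<k}h_j\ell_j^{-3/2}\,\E\vartheta_j^2\le C\eps^2.$$
Moreover, for fixed $\eta>0$, in $L^2$ and uniformly over $s_j\ge\eta$,
\begin{equation}\label{m23}
\frac{\E_j\zeta_j^2}{h_j}-1=\sqrt{\frac2n}\,\frac{Z_j}{\sqrt{s_j}}+O(\eps^2),\qquad \frac{\E_j\zeta_j^3}{h_j}=\sqrt{\frac2n}\,\frac1\mu+O(\eps^2).
\end{equation}
\end{lem}

\noindent{\bf Proof.} Note that $1/n\le\eps^2$ and $(1+\mu)/k\le\eps^2$. As $\zeta_0=0$, we take $\vartheta_0=1$. For $j\ge1$,
$$\frac{\E_j\zeta_j^2}{h_j}=\frac{2j}{\kappa(2j+1)}\Big(1+\sqrt{\frac2n}\frac{Z_j}{\sqrt{s_j}}\Big),\qquad \frac{\E_j\zeta_j^3}{h_j}=\sqrt{\frac2n}\,\frac1\mu\,\frac{2\sum_iU_i(j)^3}{\kappa^3(2j+1)}.$$
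The first identity gives $\E Z_j^2\le2s_j$, the first half of \eqref{m23}, and $\E(\E_j\zeta_j^2/h_j-1)^2\le C(1/n+1/j)$.

Let $t=j/n$, $\omega_i=U_i(j)/\sqrt{1+t}$ and $\psi(\omega)=\omega^2e^{3|\omega|}$. The binomial bound $\log\E e^{aU_i(j)}\le t(e^a-1-a)$ yields
$$\E\big(\psi(\omega_i)+\psi(\omega_i)^2+\omega_i^6\big)\le C\,\E(\cosh7\omega_i-1)\le \frac{Ct}{1+t}.$$
Nondecreasing functions of distinct multinomial counts are nonpositively correlated (Joag-Dev and Proschan, 1983). Splitting $\psi$ into its two monotone parts, we get ${\rm var}\sum_i\psi(\omega_i)\le Cj/(1+t)$. Likewise, ${\rm var}\sum_iU_i(j)^3\le Cj(1+t)^2$. Since $\E\sum_iU_i(j)^3=j\kappa(1-2/n)$, the second half of \eqref{m23} follows.

Next, $|\zeta_j|/\delta\le3|\omega_{I_{j+1}}|$, so that
$$h_j^{-1}\,\E_j\big(\zeta_j^2e^{|\zeta_j|/\delta}\big)\le\frac{4(1+t)}j\sum_i\psi(\omega_i).$$
The right-hand side has mean at most $C$ and variance at most $C(1+\mu)/j$. We may therefore choose $\vartheta_j$ with $\E\vartheta_j^2\le C\eps^2s_{j+1}^{-1/2}$, a bound which also holds for $j=0$. The sum in the lemma is then at most $C\eps^2\int_0^1s^{-1/2}(1-s)^{-3/4}\dd s$. $\Box$

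\medskip
Part (i) of the next lemma is known (Borovkov and Novikov, 2005; Borovkov and Downes, 2010). We include its short proof.

\begin{lem}\label{l:bm}
(i) Let $0<r\le4$. The exit time of a Brownian motion started between two $L$-Lipschitz curves has a density, which is at most $C/r$ at time $r$. For any starting point, moving both curves outwards by $\eta$ raises the probability of staying between them up to time $r$ by at most $C\eta/\sqrt r$.

(ii) For $g\in\mathcal G_L$ we have $G_\pm\le C/\ell$ and, inside the tube,
$$1-u\le Ce^{-y/\ell},\qquad |\partial_z^bu|\le C\ell^{-2}d^{2-b}e^{-y/\ell}\quad(b=2,3,4).$$

(iii) The functions $G_\pm$ are continuous on $[0,1[$. If $\tilde g\to g$ in $\mathcal G_L$, then $\tilde G_\pm\to G_\pm$ locally uniformly on $[0,1[$, and the derivatives of $\tilde u$ converge to those of $u$ locally uniformly inside the tube.
\end{lem}

\noindent{\bf Proof.} (i) Consider one upper curve $\gamma$, with $\gamma(0)>0$ and hitting time $\tau_\gamma$. On $[0,r]$ it lies below the line $v\mapsto\gamma(r)+L(r-v)$. Given $B_r=\gamma(r)-w$, the path stays below this line with probability
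$$1-\exp\big(-2w(\gamma(r)+Lr)/r\big)\le2w(\gamma(r)+Lr)/r.$$
It then reaches $\gamma$ within time $h$ with probability at most $2\Phi((Lh-w)/\sqrt h)$. Integrating over $w>0$,
$$\limsup_{h\downarrow0}\frac{\Pb(r<\tau_\gamma\le r+h)}h\le\frac1{\sqrt r}\,\phi\Big(\frac{\gamma(r)}{\sqrt r}\Big)\Big(\frac{\gamma(r)}r+L\Big)\le\frac Cr.$$
As $\tau_\gamma$ has no atom, this bounds its density. For two curves we add the bounds.

By the same bridge formula, a path which exits at time $v<r$ stays in the widened region up to time $r$ with probability at most $C\eta/\sqrt{r-v}$. We integrate over $v$, using the density bound for $v\ge r/2$.

(ii) A change of $z$ translates the boundaries. A change of $s$ by $h$ moves them by at most $Lh$ and changes the horizon by $h$. So by (i), $u$ is locally Lipschitz on $[0,1[\times\mathbb R$, with $|\partial_zu|\le C/\ell$ and $|\partial_su|\le C/\ell^2$. Inside the tube, $u$ is smooth and $\partial_su+\frac12\partial_z^2u=0$. Hence $|\partial_z^2u|\le C/\ell^2$, and $\partial_zu$ extends to the boundary. The bound on $1-u$ follows from the reflection principle.

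We now use the interior derivative estimates for the heat equation (Evans, 2010, Section 2.3.3) on the box $[s,s+(cd)^2]\times[z-cd,z+cd]$. We apply them to $\partial_z^2u$ if $y\le\ell$, and to $1-u$ if $y>\ell$. This gives the remaining bounds.

(iii) By (i), $\tilde u\to u$ locally uniformly, and the interior estimates give the convergence of the derivatives. The claims on $G_\pm$ follow from the bound $|G_\pm(s)-u(s,g_\pm(s)\mp\eta)/\eta|\le C\eta/\ell^2$, valid for small $\eta>0$. $\Box$

\medskip
The following lemma is the key estimate. That the exponent of $R$ exceeds $1$ is what removes the logarithmic factor.

\begin{lem}\label{l:bar}
For $\eps\le r\le R$ and any stopping time $\theta\le\nu\wedge k$,
\begin{align}
\E\sum_{j<\nu\wedge k}h_j\one_{\{y_j\le r,\ \ell_j\le R\}}&\le Cr^2R^{3/2},\label{o1}\\
\E\big[e^{-\max(y_\theta,0)/R}\,;\,\ell_\theta\le R\big]&\le CR^{3/2}.\label{o2}
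\end{align}
\end{lem}

\noindent{\bf Proof.} It suffices to prove both bounds with $y_j$ replaced by the signed distance to one boundary, say $Y_j=g_+(s_j)-Z_j$. Let $M$ be a large constant, to be chosen in terms of $L$. The left-hand sides are at most $1$ and increase with $r$ and $R$, and $\ell_j\le1$. So we may assume $M\eps\le r\le1/M$ and $r\le R\le1$.

We first record a Taylor formula. Let $w>0$ be smooth on $[s_j,s_{j+1}]\times\mathbb R$, with $|\partial_s^a\partial_y^bw|\le C\lambda^{-2a-b}w$ for $2a+b\le4$, where $M\eps\le\lambda\le2$. Put $\Delta_jw=w(s_{j+1},Y_{j+1})-w(s_j,Y_j)$ and $\eta_j=Y_{j+1}-Y_j$. With $w$ and its derivatives evaluated at $(s_j,Y_j)$,
$$\big|\Delta_jw-h_j\partial_sw-\eta_j\partial_yw-\tfrac12\eta_j^2\partial_y^2w\big|\le Cw\,e^{C|\eta_j|/\lambda}\Big(\frac{h_j^2}{\lambda^4}+\frac{h_j|\eta_j|+|\eta_j|^3}{\lambda^3}\Big).$$
Here $\eta_j+\zeta_j$ is deterministic and at most $Lh_j$ in absolute value. For large $M$, Lemma \ref{l:mom} thus gives
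\begin{equation}\label{tay}
\big|\E_j\Delta_jw-h_j(\partial_s+\tfrac12\partial_y^2)w\big|\le Ch_j\,w\,\lambda^{-2}(\vartheta_j+M^{-1}+\lambda),
\end{equation}
with $C$ independent of $M$.

Let $F(v)=v(14+v^2)^{-7}$ for $v>0$. With $a=v^2/(14+v^2)$, we compute
$$\frac{F''+vF'}F=-2+5a-16a^2\le-\frac85,\qquad \frac{F'}F\ge-\frac{14v}{14+v^2}\ge-2.$$
Hence $f(z)=F(z+1/40)$ satisfies $f''+zf'+\frac32f\le-f/20$ on $[0,\infty[$. Extend $f$ and $\chi(z)=e^{-z}$ from $[0,\infty[$ to smooth positive functions on $\mathbb R$ which are constant on $]-\infty,-1]$. Put $\varsigma(s)=\sqrt{1-s+R^2}$, $\varsigma_j=\varsigma(s_j)$ and
$$w_1(s,y)=\varsigma^{-3/2}f(y/\varsigma),\qquad w_2(s,y)=c\,\varsigma^{-3/2}\chi(y/r).$$
Since $r\le\varsigma$, we can fix $c$ so that $w_2\le w_1/2$ everywhere. For $y>0$,
$$(\partial_s+\tfrac12\partial_y^2)w_1\le-\frac{w_1}{40\varsigma^2},\qquad (\partial_s+\tfrac12\partial_y^2)w_2\ge\frac{w_2}{2r^2}.$$
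Apply \eqref{tay} to $w_1$ with $\lambda=\varsigma_j$ and to $w_2$ with $\lambda=r$. We use $w_1\le C\varsigma^{-3/2}$, together with $C\vartheta\le\frac1{200}+C'\vartheta^2$ and $C\varsigma\le\frac1{200}+C'\varsigma^4$. For $M$ large and $j<\nu\wedge k$, we obtain
$$\E_j\Delta_j(w_1-w_2)\le-\frac{h_j}{4r^2}\,w_2(s_j,Y_j)+Ch_j\big(1+\eps^{-2}\varsigma_j^{-3/2}\vartheta_j^2\big).$$
Sum over $j<\theta$. By Lemma \ref{l:mom}, and because $w_1(0,\cdot)\le C$,
$$\frac12\,\E w_1(s_\theta,Y_\theta)+\frac1{4r^2}\,\E\sum_{j<\theta}h_jw_2(s_j,Y_j)\le C.$$
When $\ell\le R$ we have $w_1\ge cR^{-3/2}e^{-\max(y,0)/R}$, and $w_2\ge cR^{-3/2}$ if also $y\le r$. Both bounds follow. $\Box$

\medskip
The last lemma collects facts from fluctuation theory. Formula \eqref{rho} is due to Siegmund (1979). We check that it applies to our steps, which lie on a shifted lattice.

\begin{lem}\label{l:lad}
Let $t>0$ be irrational and let $S$ be the random walk whose steps have characteristic function $\varphi_t$. As $a\to\infty$, the overshoot of $\pm S$ over level $a$ converges in law to a variable $O_\pm$ with mean $\rho_\pm(t)$. Moreover,
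$$\rho_+(t)-\rho_-(t)=\frac13,\qquad 0\le\rho_-(t)\le\frac t2,\qquad \rho_\pm(t)^2\le\frac{1+3t}2.$$
\end{lem}

\noindent{\bf Proof.} Let $H_\pm$ be the first strict ladder height of $\pm S$. It has moments of all orders (Lai, 1976). The walk never returns to $0$, so the Wiener--Hopf factorization (Feller, 1971, Chapter XVIII) reads
$$1-\varphi_t(\xi)=(1-\E e^{i\xi H_+})(1-\E e^{-i\xi H_-}).$$
Since $\varphi_t(\xi)\ne1$ for $\xi\ne0$, $H_\pm$ is non-arithmetic. By the renewal theorem, the overshoot converges to a variable $O_\pm$ with density $\Pb(H_\pm>\cdot)/\E H_\pm$. If $O_+$ and $O_-$ are taken independent, the factorization gives $\E H_+\E H_-=t/2$ and
$$\E e^{i\xi(O_+-O_-)}=\frac{2(1-\varphi_t(\xi))}{t\xi^2}.$$
Hence $\E(O_+-O_-)=1/3$ and $\E(O_+-O_-)^2=(1+3t)/6$. The inequality $(\E H_\pm^2)^2\le\E H_\pm\,\E H_\pm^3$ means that $(\E O_\pm)^2\le3\,{\rm var}\,O_\pm$, and this is at most $(1+3t)/2$. Also $H_-\le t$, so $\E O_-\le t/2$.

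It remains to compute $\E O_++\E O_-$. For $\lambda>0$, the Spitzer--Baxter identity gives
$$\sum_\pm\log(1-\E e^{-\lambda H_\pm})=-\sum_{j\ge1}\frac{\E e^{-\lambda|S_j|}}j=\frac1\pi\int_{\mathbb R}\frac{\lambda\log|1-\varphi_t(\xi)|}{\lambda^2+\xi^2}\dd\xi.$$
For the last equality, insert a factor $z^j$ and let $z\uparrow1$, noting that $|1/z-\varphi_t|$ decreases. With $t\xi^2/2$ in place of $|1-\varphi_t(\xi)|$, the right-hand side equals $\log(t\lambda^2/2)$. The left-hand side is $\log(t\lambda^2/2)-\lambda(\E O_++\E O_-)+o(\lambda)$. Subtracting, dividing by $\lambda$ and letting $\lambda\to0$, we get $\E O_\pm=\rho_\pm(t)$. $\Box$

\subsection{Proof of Theorem \ref{cond}}\label{ss:cond}

{\it (i)} Let $\bar u$ equal $u$ in the tube, and $G_\pm(s)\,y(s,z)$ beyond the boundary $g_\pm$. For $s<1$, the function $\bar u(s,\cdot)$ is $C^1$ and is affine on each side of the tube. Let $k'$ be the last index with $\ell_j\ge2\eps$. Then $\ell_{k'}\le3\eps$, and $\ell_{j+1}\ge\ell_j/2$ for $j<k'$. Put
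$$\theta=\nu\wedge k',\qquad D_j=\E_j\bar u(s_{j+1},Z_{j+1})-u(s_j,Z_j),$$
and let $W=-y_\nu$ be the overshoot. By \eqref{o2} with $R=3\eps$ and Lemma \ref{l:bm}(ii), both $\Pb(k'<\nu\le k)$ and $\E[1-u(s_{k'},Z_{k'});\nu>k']$ are $O(\eps^{3/2})$. Telescoping $\bar u(s_j,Z_j)$ up to $\theta$ therefore gives
\begin{equation}\label{dec}
\Pb(\nu=\infty)-p(g)=\E\sum_{j<\theta}D_j+\E\big[G_\pm(s_\nu)W\,;\,\nu\le k'\big]+O(\eps^{3/2}).
\end{equation}

{\it The interior term.} Let $j<\theta$ and $K_j=\ell_j^{-2}e^{-y_j/\ell_j}$. We move first in time, from $(s_j,Z_j)$ to $(s_{j+1},Z_j)$, and then in space. The intermediate point lies in the tube or within distance $Lh_j$ of it. So by Lemma \ref{l:bm}(ii), the first move changes $\bar u$ by at most $Ch_jK_j$, and
\begin{equation}\label{c11}
|\partial_z^2\bar u(s_{j+1},Z_j+z)|\le CK_je^{|z|/(2\eps)}\quad\mbox{for almost all }z.
\end{equation}
Hence $|D_j|\le Ch_jK_j(1+\vartheta_j)$.

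If $d_j\ge\eps$ we can expand further, with derivatives evaluated at $(s_{j+1},Z_j)$. By the heat equation, the first move contributes $-\frac12h_j\partial_z^2u+O(h_j^2K_jd_j^{-2})$. In the second move, the remainder after the cubic term is at most $CK_jd_j^{-2}\zeta_j^4e^{|\zeta_j|/(2\eps)}$. For $|\zeta_j|\le d_j/4$ this follows from the bound on $\partial_z^4u$. For $|\zeta_j|>d_j/4$ it follows from \eqref{c11} and the bound on $\partial_z^3u$. Thus
\begin{equation}\label{D}
D_j=\tfrac12(\E_j\zeta_j^2-h_j)\,\partial_z^2u+\tfrac16\,\E_j\zeta_j^3\,\partial_z^3u+O\big(h_jK_j(1+\vartheta_j)\eps^2d_j^{-2}\big).
\end{equation}
In all cases, $|D_j|\le Ch_jK_j\big(\vartheta_j+\eps/(d_j+\eps)\big)$.

For a set $\mathcal A\subset[0,1]\times\mathbb R$, let
$$\Sigma(\mathcal A)=\E\sum_{j<\theta}\frac{h_jK_j}{d_j+\eps}\,\one_{\mathcal A}(s_j,Z_j).$$
We have $\ell_jK_j^2\le CK_j/(d_j+\eps)$ and $\sum_jh_j\ell_j^{-1}\E\vartheta_j^2\le C\eps^2$. The Cauchy--Schwarz inequality then gives
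\begin{equation}\label{DA}
\E\sum_{j<\theta}|D_j|\,\one_{\mathcal A}(s_j,Z_j)\le C\eps\big(\Sigma(\mathcal A)+\Sigma(\mathcal A)^{1/2}\big).
\end{equation}
Group the terms of $\Sigma$ according to $r/2<y_j+\eps\le r$ and $R/2<\ell_j\le R$, with $r,R\in\{2^i\eps:i\ge1\}$. By \eqref{o1}, a group contributes at most $CrR^{-1/2}$ if $r\le R$, and at most $CR^{-3}r^{7/2}e^{-r/(2R)}$ if $r>R$. Summing over $\min(r,R)\le4\eta$,
\begin{equation}\label{Sig}
\Sigma(\{d\le\eta\})\le C\sqrt\eta\qquad(\eps\le\eta\le1).
\end{equation}
Taking $\eta=1$ shows that the first term in \eqref{dec} is $O(\eps)$.

{\it The overshoot term.} On $\{\nu=j+1\}$, both $W$ and $y_j$ are at most $|\zeta_j|+Lh_j$. So on $\{j<\theta\}$, Lemma \ref{l:mom} gives
$$\E_j[W^3;\nu=j+1]\le C\delta h_j(1+\vartheta_j)e^{-y_j/(2\eps)}\le C\delta h_j\big(e^{-y_j/(2\eps)}+\vartheta_j^2\big).$$
By \eqref{o1} and dyadic grouping in $\ell_j$, we have $\E\sum_{j<\theta}h_j\ell_j^{-1}\one_{\{y_j\le i\eps\}}\le Ci^4\eps^2$ for every integer $i\ge1$. Consequently,
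\begin{equation}\label{W3}
\E\big[W^3/\ell_\nu\,;\,\nu\le k'\big]\le C\delta\eps^2.
\end{equation}
By \eqref{o2}, $\Pb(\nu\le k,\ell_\nu\le R)\le CR^{3/2}$ for $R\ge\eps$, so that $\E[\ell_\nu^{-5/4};\nu\le k']\le C$. Since $G_\pm\le C/\ell$, H\"older's inequality with exponents $3$ and $15/8$ yields
\begin{equation}\label{ui}
\big\|\eps^{-1}G_\pm(s_\nu)W\,\one_{\{\nu\le k'\}}\big\|_{15/13}\le C(\delta/\eps)^{1/3}\le C.
\end{equation}
This proves (i).

\medskip
\noindent{\it (ii)} It suffices to consider a sequence along which $\eps\to0$, $\tilde g\to g$ and $\mu\to\mu_\infty\in[0,\infty]$. We use \eqref{dec} for the tube $\tilde g$. By Lemma \ref{l:mom} and the martingale functional central limit theorem (Jacod and Shiryaev, 2003, Chapter VIII), the step function $s_j\mapsto Z_j$ converges in law to $B$. Brownian motion crosses a Lipschitz curve immediately after touching it, and $\Pb(\tau=1)=0$. So the time and side of exit converge jointly with the path.

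{\it The interior term.} By \eqref{Sig} and Fatou's lemma,
$$\E\int_0^{\tau\wedge1}\big(\ell^{-2}d^{-1}e^{-y/\ell}\big)(s,B_s)\,\dd s<\infty.$$
With the Cauchy--Schwarz inequality as in \eqref{DA}, this shows that the first expectation in \eqref{E} converges absolutely.

Take a continuous cutoff equal to $1$ on $\{d\ge2\eta,\ s\ge2\eta^4\}$ and to $0$ outside $\{d\ge\eta,\ s\ge\eta^4\}$, where $d$ refers to $g$. By \eqref{DA} and \eqref{Sig}, inserting it changes $\eps^{-1}\E\sum_{j<\theta}D_j$ by at most $C\eta^{1/4}+o(1)$. On its support, the derivatives of $\tilde u$ are bounded and converge locally uniformly. We may thus pass to the limit using \eqref{D}, \eqref{m23} and $\E Z_j^2\le2$. Letting $\eta\to0$ afterwards, we obtain
\begin{equation}\label{int}
\E\sum_{j<\theta}D_j=\sqrt{\frac2n}\;\E\int_0^{\tau\wedge1}\Big(\frac{B_s}{2\sqrt s}\,\partial_z^2u+\frac1{6\mu}\,\partial_z^3u\Big)(s,B_s)\,\dd s+o(\eps).
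\end{equation}

{\it The overshoot term.} We must show that it equals $\eps\Gamma(\mu)+o(\eps)$, where
$$\Gamma(\mu)=\frac{\sqrt2}{1+\mu}\,\E\big[G_\pm(\tau)\rho_\pm(\mu\sqrt\tau)\,;\,\tau<1\big].$$
By Lemma \ref{l:bm}, $\tau$ has a density and $G_\pm(\tau)\one_{\{\tau<1\}}$ is integrable. The functions $\rho_\pm$ are locally bounded and dilations act continuously on $L^1$, so $\Gamma$ is continuous on $]0,\infty[$. By Lemma \ref{l:lad} it extends continuously to $[0,\infty]$, with $\rho_+(0)=1/3$, $\rho_-(0)=0$ and $\Gamma(\infty)=0$. It is therefore enough to prove that
\begin{equation}\label{goal}
\eps^{-1}\,\E\big[\tilde G_\pm(s_\nu)W\,;\,\nu\le k'\big]\to\Gamma(\mu_\infty).
\end{equation}
If $\mu_\infty=\infty$, then $\delta/\eps\to0$ and \eqref{goal} follows from \eqref{ui}.

Let $\mu_\infty<\infty$ and $b=\sqrt2/(1+\mu_\infty)$. By \eqref{ui} and Lemma \ref{l:bm}(iii), we only have to find the limit law of $W/\eps$, jointly with the time and side of exit. Exit times close to $0$ or $1$ have small probability and may be ignored.

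Fix $Q>0$ and let $\nu'$ be the first index with $y_j\le Q\eps$. This is the exit index of a narrower tube, which eventually belongs to $\mathcal G_L$ and also tends to $g$. So the time and side of exit at $\nu'$ have the same limit as at $\nu$. By \eqref{W3} for the narrower tube,
$$\Pb(\nu'\le k',\ y_{\nu'}<Q\eps/2)\le CQ^{-3}.$$
Consider the $O(1/\mu)$ steps after $\nu'$, and recall that $n\mu^2\to\infty$. During these steps, the clock $s_j$ and the boundary move by $O(\eps^2)$. The labels are distinct with probability tending to $1$. Replacing the centerings $j/n$ by $\nu'/n$ changes the sum of the $U_{I_{j+1}}(j)$ by $o(1)$. Hence, given $\mathcal F_{\nu'}$ and up to negligible errors, $(Z_{\nu'+i}-Z_{\nu'})/(b\eps)$ is a random walk. Its steps are drawn from the centered empirical distribution of the $n$ counts at step $\nu'$. There are two cases.

(a) $\mu_\infty>0$. The proportion of counts at least equal to a given integer is nondecreasing in $j$ and has variance at most $1/n$. Hence the empirical distribution at step $j$ is close in probability to the Poisson law of mean $j/n$, uniformly in $j\le k$. The walk therefore converges to the walk $S$ of Lemma \ref{l:lad} with $t=\mu_\infty\sqrt\tau$, which is almost surely irrational.

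(b) $\mu_\infty=0$. The number of indices $l\le k$ whose label is repeated among $I_1,\dots,I_k$ has mean at most $k\mu=o(k)$. So, uniformly in $j\le k$, the empirical distribution gives mass $j/n+o_{\Pb}(\mu)$ to $1$ and mass $o_{\Pb}(\mu)$ to $\{2,3,\dots\}$. On the time scale $v=i\nu'/n$, the walk converges to a compensated unit Poisson process $S$. Its downward overshoot is $O_-=0$. At its jump times, $S$ is a random walk with steps $1-{\rm Exp}(1)$ and standard exponential descending ladder heights. By the Wiener--Hopf factorization, its ascending ladder heights are uniform on $[0,1]$. Its upward overshoot thus converges to a variable $O_+$ of mean $1/3$.

In both cases, pass to a subsequence along which all these variables converge jointly in law, and call $a$ the limit of $y_{\nu'}/(b\eps)$. Given $\tau$, the process $S$ is independent of $a$ and of the side of exit, since the convergence was conditional on $\mathcal F_{\nu'}$. Let $V(x)$ be the position of $\pm S$ at its first passage above $x>0$. It is finite and nondecreasing in $x$. The rescaled boundary tends uniformly to $a$. So on $\{a>0\}$, the limit of $W/(b\eps)$ lies between $V(a-)-a$ and $V(a+)-a$.

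Outside an event of probability $CQ^{-3}$, we have $a\ge Q/(2b)$. As $Q\to\infty$, the conditional laws of both bounds therefore converge to the law of $O_\pm$. Since $W$ does not depend on $Q$, the limit law of $W/\eps$, given $\tau$ and the side of exit, is that of $bO_\pm$. This proves \eqref{goal}. Together with \eqref{dec} and \eqref{int}, it proves (ii). $\Box$

\medskip
We have also shown that
\begin{equation}\label{cont}
\mu\mapsto\frac{\mathcal E(g,\mu)}{1+1/\mu}\ \mbox{ extends continuously to }[0,\infty].
\end{equation}

\subsection{Proof of Theorem \ref{main}}

Here $\eps$ has its original meaning. Let $\beta=\sup_t|\hat m(t)-m(t)|/m(T)$. By Doob's inequality,
\begin{equation}\label{doob}
\E\beta^2\le\frac4{n\,m(T)}\le\eps^2.
\end{equation}

{\it (i)} On $\{\beta\le1/2\}$, put $r=m(T)/\hat m(T)$. Then $\hat Z=rZ$, $\hat\eps\le2\eps$ and $|r-1|+\sup|\hat s-s|\le C\beta$. So $\mathcal T(g)$ lies between the events $\hat{\mathcal T}$ associated with the tube $rg$ narrowed and widened by $C\beta$. If the narrowed pair is not a tube, its Brownian probability is $0$ and the lower bound is trivial.

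By Brownian scaling, $p(rg)$ is the probability that $B_v$ stays between $g_\pm(r^2v)$ up to time $r^{-2}$. Lemma \ref{l:bm}(i) thus gives $|p(rg)-p(g)|\le C\beta$, and it bounds the effect of narrowing or widening in the same way. By Theorem \ref{cond}(i),
\begin{equation}\label{dom}
\big|\Pb(\mathcal T(g)\,|\,\hat m)-p(g)\big|\le C(\eps+\beta).
\end{equation}
This is trivially true on $\{\beta>1/2\}$ as well. Taking expectations proves (i).

\medskip
{\it (ii)} We first check that for Lipschitz functions $\gamma=(\gamma_-,\gamma_+)$,
\begin{equation}\label{diff}
p(g+\eps\gamma)=p(g)+\eps\,\dot p(\gamma)+o(\eps),\qquad \dot p(\gamma)=\E\big[\pm G_\pm(\tau)\gamma_\pm(\tau)\,;\,\tau<1\big]
\end{equation}
(compare Borovkov and Downes, 2010). Let $g^*$ be $g$ widened by $a\eps$, where $a>\sup|\gamma_\pm|$. Let $u^*$ be the corresponding function, and let $\tau'$ be the exit time from $g+\eps\gamma$. By the Markov property,
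$$p(g^*)-p(g+\eps\gamma)=\E\big[u^*(\tau',B_{\tau'})\,;\,\tau'<1\big].$$
By Lemma \ref{l:bm}, $u^*(\tau',B_{\tau'})/\eps$ tends to $G_\pm(\tau)(a\mp\gamma_\pm(\tau))$ on $\{\tau<1\}$. It is at most $Ca/\sqrt{1-\tau'}$, which is uniformly integrable on $\{\tau'<1\}$. Subtracting the case $\gamma=0$ gives \eqref{diff}.

After a change of time, we may assume $T=1$ and $m(t)=m(1)t$. Consider a sequence with $\eps\to0$ along which $m(1)$ converges in $[0,\infty]$. Then $n\,m(1)\to\infty$, and $(\hat m-m)/(\eps m(1))$ converges in law to a multiple $\xi$, possibly zero, of a Brownian motion. As $\Pb(\mathcal T(g)\,|\,\hat m)$ is a function of $\hat m$, Skorokhod's representation lets us assume almost sure uniform convergence. Since $g$ is $C^1$, we have, uniformly in $t$,
$$r\,g_\pm(s(t))=(g_\pm+\eps\gamma_\pm)(\hat s(t))+o(\eps),$$
where
$$\gamma_\pm(s)=-\xi(1)g_\pm(s)-2\sqrt s\,g_\pm'(s)\big(\xi(\sqrt s)-\sqrt s\,\xi(1)\big).$$
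Approximate the continuous functions $\gamma_\pm$ uniformly, strictly from above and from below, by Lipschitz functions. Theorem \ref{cond}(ii), \eqref{cont} and \eqref{diff} then give, almost surely,
$$\eps^{-1}\Big(\Pb(\mathcal T(g)\,|\,\hat m)-p(g)-\sqrt{2/n}\;\mathcal E(g,m(1))\Big)\to\dot p(\gamma).$$
The left-hand side is bounded in $L^2$ by \eqref{cont}, \eqref{doob} and \eqref{dom}. The limit is a bounded linear functional of $\xi$, so it is centered. Taking expectations proves (ii). $\Box$

\section{Proof of Corollary \ref{level}}

We first compute $\mathcal E(g,\mu)$ for the constant tube $g=(-\infty,x)$. With $w=(x-z)/\ell$, we have $u=2\Phi(w)-1$, and so
$$\partial_zu=-\frac{2\phi(w)}\ell,\qquad\partial_z^2u=-\frac{2w\phi(w)}{\ell^2},\qquad\partial_z^3u=-\frac{2(w^2-1)\phi(w)}{\ell^3}.$$
Let $\phi_s$ be the centered normal density of variance $s$. On $\{\tau>s\}$, the variable $x-B_s$ has density $\phi_s(x-y)-\phi_s(x+y)$, $y>0$. Moreover, $\phi_{1-s}(y)\phi_s(x-y)$ equals $\phi(x)$ times the density of $Y=\ell V_{\sqrt s}$. Hence
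\begin{align*}
\E\big[B_s\,\partial_z^2u(s,B_s)\,;\,\tau>s\big]&=-2\phi(x)\,\ell^{-2}\,\E(xY-Y|Y|)\\
&=-2\phi(x)\big(x^2-\E(V_{\sqrt s}|V_{\sqrt s}|)\big).
\end{align*}
We integrate this against $\dd s/(2\sqrt s)=\dd r$, where $r=\sqrt s$.

Next, the function $v=\ell^2\partial_z^3u+\partial_zu=-2w^2\phi(w)/\ell$ vanishes on the boundary and satisfies $(\partial_s+\frac12\partial_z^2)v=-\partial_z^3u$. Also $\E[|v(s,B_s)|;\tau>s]=O(\ell)$ as $s\to1$. By It\^o's formula,
$$\E\int_0^{\tau\wedge1}\partial_z^3u(s,B_s)\,\dd s=v(0,0)=-2x^2\phi(x).$$

Finally, $\tau$ has density $xs^{-3/2}\phi(x/\sqrt s)$ and $G_+=2\phi(0)/\ell$. The substitution $s=x^2/(x^2+a^2)$ gives
$$\E\big[G_+(\tau)\rho_+(\mu\sqrt\tau)\,;\,\tau<1\big]=2\phi(x)\,\E\,\rho_+\Big(\frac{\mu x}{\sqrt{x^2+\mathcal N^2}}\Big).$$
Altogether, $\mathcal E(g,\mu)=-2\phi(x)A(x,\mu)$.

On $\{\hat m(T)>0\}$, the region $R_1(\alpha)$ is the complement of $\hat{\mathcal T}(g)$, and $p(g)=1-\alpha$. By \eqref{doob}, we have $\hat\eps\le2\eps$ outside an event of probability $4\eps^2$, and $\hat m(T)/m(T)\to1$ in probability as $\eps\to0$. The uniform bound now follows from Theorem \ref{cond}(i), and statement (i) from Theorem \ref{cond}(ii) and \eqref{cont}.

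For (ii), note that $\int_0^1\E V_r^2\,\dd r=(2x^2+1)/3$, and that $\rho_+(t)\le1/3+t/2$ by Lemma \ref{l:lad}. Therefore
$$A(x,\mu)\ge\frac{2x^2-5}6+\frac{x^2-2}{6\mu}\ge\frac{x^2-5/2}6\Big(1+\frac1\mu\Big)$$
whenever $x^2>5/2$. This condition holds for $\alpha\le0.1$, since then $x\ge1.64$.

For (iii), the threshold $\tilde x=x+\sqrt{2/n}\,A(x,\hat m(T))$ is a function of $\hat m$, and $\tilde x=x+O(\hat\eps)$ by \eqref{cont}. By Theorem \ref{cond}(ii) with $\tilde g=(-\infty,\tilde x)$, the conditional probability of rejection is
$$2(1-\Phi(\tilde x))+2\phi(x)(\tilde x-x)+o(\hat\eps)=\alpha+o(\hat\eps).$$
Taking expectations completes the proof. $\Box$

\bigskip\bigskip
\centerline{\Large\bf References}
\bigskip

{\parindent0pt\parskip4pt

Barbour, A.D. and Luczak, M.J. (2012). Central limit approximations for Markov population processes with countably many types, arXiv:1201.5538.

Bolthausen, E. (1982). Exact convergence rates in some martingale central limit theorems, {\it Ann. Probab.}, 10, 672--688.

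Borovkov, K. and Downes, A.N. (2010). On boundary crossing probabilities for diffusion processes, {\it Stochastic Process. Appl.}, 120, 105--129.

Borovkov, K. and Novikov, A. (2005). Explicit bounds for approximation rates of boundary crossing probabilities for the Wiener process, {\it J. Appl. Probab.}, 42, 82--92.

Cadre, B., Massiot, G. and Truquet, L. (2016). A nonparametric test for Cox processes, arXiv:1603.06786. Later version: Nonparametric tests for Cox processes, hal-01430572.

Coquet, F., M\'emin, J. and Vostrikova, L. (1993). Majoration de la distance de L\'evy--Prokhorov entre une martingale et le mouvement brownien, {\it Publ. Inst. Rech. Math. Rennes}, fasc. 2, 1--24.

Courbot, B. (2001). Rates of convergence in the functional CLT for multidimensional continuous time martingales, {\it Stochastic Process. Appl.}, 91, 57--76.

D\"obler, C., Kasprzak, M. and Peccati, G. (2022). Functional convergence of sequential $U$-processes with size-dependent kernels, {\it Ann. Appl. Probab.}, 32; arXiv:1912.02705.

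Evans, L.C. (2010). {\it Partial Differential Equations, 2nd Ed.}, American Mathematical Society, Providence.

Feller, W. (1971). {\it An Introduction to Probability Theory and Its Applications, Vol. II, 2nd Ed.}, Wiley, New York.

Gobet, E. and Menozzi, S. (2010). Stopped diffusion processes: boundary corrections and overshoot, {\it Stochastic Process. Appl.}, 120, 130--162.

Jacod, J. and Shiryaev, A.N. (2003). {\it Limit Theorems for Stochastic Processes, 2nd Ed.}, Springer, Berlin.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications, {\it Ann. Statist.}, 11, 286--295.

Kingman, J.F.C. (1993). {\it Poisson Processes}, Oxford University Press, Oxford.

Kurtz, T.G. (1978). Strong approximation theorems for density dependent Markov chains, {\it Stochastic Process. Appl.}, 6, 223--240.

Lai, T.L. (1976). Asymptotic moments of random walks with applications to ladder variables and renewal theory, {\it Ann. Probab.}, 4, 51--66.

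Nagaev, S.V. (1970). On the speed of convergence in a boundary problem I, II, {\it Theory Probab. Appl.}, 15.

Rao, C.R. and Chakravarti, I.M. (1956). Some small sample tests of significance for a Poisson distribution, {\it Biometrics}, 12, 264--282.

Rempa{\l}a, G.A. and Weso{\l}owski, J. (2016). Double asymptotics for the chi-square statistic, arXiv:1609.03060.

Sakhanenko, A.I. (1974). On the speed of convergence in a boundary problem, {\it Theory Probab. Appl.}, 19.

Siegmund, D. (1979). Corrected diffusion approximations in certain random walk problems, {\it Adv. Appl. Probab.}, 11, 701--719.

}

\end{document}
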